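# The Worst-case Cost of Descent by k-dimensional Searches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We count the searches needed to bring the gradient norm of a nonconvex function down to $\epsilon$. Each search is confined to a $k$-dimensional affine subspace, may not cross a ridge, and must obtain a fixed fraction of the available decrease, up to a slope tolerance $\epsilon$.

In every dimension $n>k$ we construct smooth functions, with derivative bounds independent of $\epsilon$, that require $\Omega(\epsilon^{-(2k+2)/(2k+1)})$ such searches however the subspaces are chosen. Conversely, in fixed dimension this exponent is attained to within $1/p$ on every function that is bounded below and has bounded derivatives of orders $2$ and $p+1$. As the smoothness increases, the best exponent therefore tends to $4/3$ for line searches and to $6/5$ for two-dimensional searches.

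For quadratic penalty functions with $m$ regular equality constraints and parameter $\mu$, the worst-case number of exact searches, at a fixed small tolerance on the projected gradient, is of order $\mu^{1/(2k+1)}$ if $k\le m$. It is bounded if $k>m$.

## 1 Introduction

Let $f$ be a smooth function on $\mathbb R^n$, with gradient $g$ and Hessian $G$. Bartholomew-Biggs (2003) replaces the search along the Newton direction by a search in the plane of $-G^{-1}g$ and $-g$. When the eigenvalues of $G$ are bounded above and away from zero in modulus, his trust-region algorithm reduces $f$ by a multiple of $g^Tg$ per iteration. This gives $\|g\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations, a bound which steepest descent also enjoys. His analysis thus shows no benefit from the second dimension, and he suggests that it could be sharpened.

We ask how large the benefit can be on nonconvex functions, with no nonsingularity assumption. We idealize the method by allowing any plane, or any subspace of dimension $k$, and by searching on $f$ itself rather than on a quadratic model. The search remains local, in that it cannot pass through points higher than its starting point. Without some such restriction, one line through a minimizer would solve every problem.

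Earlier work falls into four groups.

*(i) Bounds for particular methods.* Cartis, Gould & Toint (2010) show that steepest descent and Newton's method can both take nearly $\epsilon^{-2}$ iterations. This leaves open what better directions could do.

*(ii) Bounds based on lack of information.* With Lipschitz $p$-th derivatives, regularization methods need $O(\epsilon^{-(p+1)/p})$ iterations (Birgin et al (2017)). This is optimal in high dimension (Carmon et al (2020)), and Zhou (2026) gives sharp bounds for methods using only first-order information. These lower bounds hide directions from the algorithm, and so say nothing about an algorithm that knows $f$.

*(iii) Bounds based on geometry.* The closest work to ours is that of Jarre (2013). He proves that a piecewise linear descent path for Nesterov's Chebyshev–Rosenbrock function needs a number of segments exponential in $n$. We borrow the idea that a curved valley obstructs all descent methods at once. His result concerns straight segments and the dependence on $n$.

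*(iv) Subspace and curved searches.* Minimization of $f$ over a small subspace is used by Miele & Cantrell (1969) and Narkiss & Zibulevsky (2005). Following a valley by a polynomial arc is also familiar; see Transtrum & Sethna (2012). We know of no earlier result that determines the complexity exponent as a function of the search dimension.

Put $a=1/(2k+1)$, and fix $n>k$ and $p\ge2$. Consider functions with bounded initial gap and bounded derivatives of orders $2$ and $p+1$. Let $N$ be the worst-case number of searches, in the sense of section 2.1, under the best choice of searches. We prove that, for small $\epsilon$,

$$C^{-1}\epsilon^{-1-a}\ \le\ N\ \le\ C\,\epsilon^{-1-a-(1-a)/p}. \tag{1.1}$$

The lower bound allows complete knowledge of $f$. The upper bound uses only Taylor polynomials at the iterates to choose its subspaces, and it allows valleys that branch or degenerate.

Section two defines the searches and section three describes two algorithms. The lower bound is proved in section four. Section five proves the upper bound and its counterpart for penalty functions, and section six discusses the results.

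## 2 The k-dimensional search

### 2.1 Admissible searches

A search from $x$ selects an affine subspace $A\ni x$ of dimension at most $k$, and a radius $\Delta\in(0,\infty]$. Let $K$ be the connected component containing $x$ of

$$\{y\in A:\ \|y-x\|\le\Delta,\ f(y)\le f(x)\}. \tag{2.1}$$

Fix $\eta\in(0,1]$. The search is *admissible* if the new point $x^+$ lies in $K$ and

$$f(x)-f(x^+)\ \ge\ \eta\,\big[f(x)-f(y)-\epsilon\|y-x^+\|\big]\quad\text{for all }y\in K. \tag{2.2}$$

When $\eta=1$ this says that no point of $K$ can be reached from $x^+$ with an average downward slope exceeding $\epsilon$. The inner problem is thus solved to the same tolerance as the outer one. A search admissible for $\eta=1$ is admissible for every $\eta$.

We call a search *exact* if $\Delta=\infty$ and $x^+$ minimizes $f$ on $K$. Exact searches are admissible. So is any step $s$ with $g^Ts<0$ along which $f$ decreases monotonically: take $k=1$ and $\Delta=\|s\|$.

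### 2.2 Two classes of problems

Higher derivatives are measured in the operator norm.

**Assumption 1** For an integer $p\ge2$ we have $f\in C^{p+1}(\mathbb R^n)$, with $\|\nabla^2f\|\le1$ and $\|\nabla^{p+1}f\|\le1$ everywhere. Also $f(x_0)-\inf f\le1$.

The second class is suggested by the penalty-type test problems of Bartholomew-Biggs (2003).

**Assumption 2** We have $f=\varphi+\frac\mu2\|c\|^2$, where $\mu\ge1$, $c:\mathbb R^n\to\mathbb R^m$ and $f(x_0)-\inf\varphi\le1$. The set $\{f\le f(x_0)\}$ is compact. Within distance $1/M$ of this set, $\varphi$ and $c$ have continuous derivatives of orders $1,\dots,k+1$ bounded by $M$, and the Jacobian $J$ of $c$ satisfies $JJ^T\succeq M^{-2}I$.

For this class, $\Pi$ denotes the orthogonal projector onto $\ker J$. The stopping test is $\|\Pi g\|\le\epsilon$. Since $\Pi g=\Pi\nabla\varphi$, this is the usual test on the gradient of the Lagrangian.

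### 2.3 A worked example using the Newton–gradient plane

The choice of plane matters even when the search is exact. We illustrate this with two classical facts. The Newton direction for a Rayleigh quotient is radial (see Absil et al (2008)), and steepest descent zigzags (Akaike (1959)).

On $\mathbb R^3\setminus\{0\}$ let

$$\varphi=x_1^2/\|x\|^2+W(\|x\|),\qquad c=x_2/\|x\|.$$

Here $W$ is smooth, zero on $[1,2]$, positive elsewhere, and tends to infinity at $0$ and $\infty$. Start from $(1,2/\mu,1)^T$ with $\mu$ large. The origin lies outside the level set and plays no part, and Assumption 2 holds with $M$ independent of $\mu$.

For $1\le\|x\|\le2$ put

$$\Lambda=\operatorname{diag}(1,\mu/2,0),\quad u=x/\|x\|,\quad \rho=u^T\Lambda u,\quad e=(\Lambda-\rho I)u.$$

Then $f=\rho$, $g=2e/\|x\|$ and $Gx=-g$. The Newton–gradient plane is therefore spanned by $u$ and $e$. An exact search stays in the shell and rotates $u$ through an angle $\vartheta$, where

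$$\tan2\vartheta=\frac{2\|e\|}{e^T\Lambda e/\|e\|^2-\rho},\qquad \rho-\rho^+=\|e\|\tan\vartheta.$$

The new residual $e^+$ is orthogonal to the plane.

Write $\bar e=(e_1,e_3)=((1-\rho)u_1,-\rho u_3)$. While $|e_2|$ and $\|\bar e\|$ lie in $[1/4,1]$, each search changes $u$, $\rho$ and $\bar e$ by $O(1/\mu)$. Orthogonality then gives

$$e_2e_2^+=-\|\bar e\|^2+O(1/\mu),$$

so two searches multiply $e_2$ by $1+O(1/\mu)$.

Up to $O(1/\mu)$, the initial value of $\|\bar e\|$ is $1/2$ and the first two values of $|e_2|$ are $1/\sqrt2$ and $\sqrt2/4$. The bounds therefore persist for $\Omega(\mu)$ searches, during which $u_1,u_3\ge0.6$. At these iterates $G$ is nonsingular, because

$$\det(\|x\|^2G)=-8\|e\|^2\big(e^{+T}\Lambda e^+/\|e^+\|^2-\rho\big)<0.$$

Testing $g$ against $(u_3,0,-u_1)^T\in\ker J$ gives $\|\Pi g\|\ge u_1u_3>1/3$.

Thus the Newton–gradient plane needs $\Omega(\mu)$ exact searches when $\epsilon=1/3$. Theorem 3 will show that $O(\mu^{1/3})$ well-chosen lines, or $O(1)$ well-chosen planes, suffice.

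## 3 Algorithmic considerations

### 3.1 Completing a search from a trial point

Suppose that $f$ is bounded below, and that a path in $A$, on which $f\le f(x)$, joins $x$ to a trial point $\hat x$. Take $\Delta=\infty$ and choose

$$x^+\in\arg\min_{y\in K}\ \{f(y)+\epsilon\|y-\hat x\|\}. \tag{3.1}$$

This is the device of Ekeland (1974). A minimizer exists because $K$ is closed and the expression is coercive. The triangle inequality gives (2.2) with $\eta=1$. Since $\hat x\in K$, we also have

$$f(x^+)+\epsilon\|x^+-\hat x\|\le f(\hat x). \tag{3.2}$$

### 3.2 The local model

Let Assumption 1 hold. For a constant $\nu\in(0,1/6]$, to be fixed in section five, set

$$\beta=\nu^{2k+1}\epsilon,\qquad R=\beta^{1/p}.$$

We take $\epsilon$ small enough that $6\epsilon\le R\le1$.

The algorithm works in phases. A phase starting at $z_0$ uses the Taylor polynomial $T$ of $f$ of degree $p$ at $z_0$. On the closed ball $B=B(z_0,R)$, Taylor's theorem gives

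$$\|\nabla f-\nabla T\|\le\beta,\qquad \|\nabla^2T\|\le2. \tag{3.3}$$

To keep the iterates from drifting, we use the transitive relation

$$y\preceq z\quad\Longleftrightarrow\quad T(y)+\tfrac\epsilon4\|y-z\|\le T(z).$$

For a point $z$ and a length $r$ define

$$\delta=\epsilon r/4,\qquad Z=\{y:\ y\preceq z,\ T(y)\ge T(z)-\delta\}.$$

Then $Z\subset B(z,r)$. If $r<\epsilon$ put $\sigma=\epsilon/2$. If $r\ge\epsilon$ put

$$h=(\beta/r)^a,\quad \sigma=rh^{k+1},\qquad\text{so that}\quad h\le\nu,\quad \sigma^2=rh\beta. \tag{3.4}$$

In the latter case, a *descent arc* at $y\in Z$ is a polynomial map $\Gamma$ of degree at most $k$ such that $\Gamma(0)=y$, $\Gamma(1)\in Z$ and

$$\|\Gamma(u)-y\|\le2rhu,\qquad T(\Gamma(u))\le T(y)-2\sigma^2u\qquad(0\le u\le1). \tag{3.5}$$

Such an arc lies in an affine subspace of dimension at most $k$. Its existence is a semialgebraic condition, which in principle can be decided by quantifier elimination.

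### 3.3 An algorithm for general smooth functions

The following procedure reduces $T$ by at least $\delta$. When neither a gradient step nor an arc is available, it calls itself on a smaller scale.

**Algorithm A**

```
Descend(r):
    let z be the current point x, and form δ, Z, σ from z and r
    while T(x) > T(z) − δ
        if ||∇T(x)|| > σ
            apply (3.1) on the line along ∇T(x), with trial point
                x − (σ/4) ∇T(x)/||∇T(x)||
        else if there is a descent arc Γ at x
            apply (3.1) on the affine hull of Γ, with trial point Γ(1)
        else
            call Descend(3νr)
```

A phase forms $T$ at the current point and calls Descend$(R/6)$. It ends when that call returns, or as soon as an iterate leaves $B$. The whole algorithm stops as soon as $\|g\|\le\epsilon$.

### 3.4 An algorithm for penalty functions

Under Assumption 2 the subspaces can be written down explicitly. Let

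$$h_0=\theta\min\{\epsilon,(\epsilon/\mu)^a\},$$

where $\theta>0$ is a small constant depending on $k$ and $M$. One iteration is as follows, with all searches exact.

**Algorithm B**

```
set v = −Πg/||Πg||
if k > m
    search x + span{v, rows of J}
else if μ||c|| ≥ 8M² and μ||c||² ≥ ε h₀
    search the line along d = −Jᵀ(JJᵀ)⁻¹c
else
    define γ by γ′ = Π(γ)v, γ(0) = x
    search x + span{first k derivatives of γ at 0}
```

## 4 A problem that is hard for every choice of subspaces

Let $n>k$ and write $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$. Choose a smooth map $w:\mathbb R\to\mathbb R^{n-1}$ of period $2$, with $\|w'\|\le1$, such that

$$w(t)=b\,(t^2,t^3,\dots,t^{k+1},0,\dots,0)\qquad(0\le t\le1).$$

This is possible for a small $b>0$ depending only on $k$. Choose also a smooth function $\alpha\ge-4$, with bounded derivatives of each positive order, such that $\alpha(u)=-2u$ for $u\le1$ and $\alpha(u)>0$ for $u\ge5$.

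Let $\kappa\le1/200$ be a positive constant, to be fixed in Lemma 2. For $\epsilon\le\kappa/2$ and $\mu\ge1$ define

$$f(x)=\kappa\,\alpha(\epsilon t/\kappa)+\frac\mu2\|c(x)\|^2,\qquad c(x)=\xi-w(t),\qquad x_0=0. \tag{4.1}$$

Then $f(x_0)=0$ and $f\ge-4\kappa$. The set $\{f\le0\}$ is compact, and $\|c\|^2\le8\kappa$ on it. Since $J=(-w',I)$, Assumption 2 holds with $m=n-1$ and with $M$ independent of $\epsilon$ and $\mu$.

The vector $(1,w'(t))$ lies in $\ker J$ and has norm at most $\sqrt2$. When $t\le\kappa/\epsilon$, its inner product with $g$ is $-2\epsilon$. Hence

$$\|g\|\ge\|\Pi g\|>\epsilon\qquad\text{whenever }t\le\kappa/\epsilon. \tag{4.2}$$

We call each interval $[2j,2j+1]\subset[0,\kappa/\epsilon]$, with $j$ an integer, a *stretch*. Its *core* is $[2j+0.4,\,2j+0.6]$. By periodicity it is enough to calculate on $[0,1]$.

Let $A$ be an affine subspace of dimension at most $k$. For $z\in A$, let $\bar z$ minimize $f$ among the points of $A$ with the same $t$-coordinate. Then

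$$f(z)=f(\bar z)+\frac\mu2\|z-\bar z\|^2. \tag{4.3}$$

If $t$ is not constant on $A$, we can write $A=\{(t,\ a_0+ta_1+v):t\in\mathbb R,\ v\in V\}$ with $\dim V\le k-1$. With $P$ the orthogonal projector onto $V^\perp$,

$$\bar z=(t,\ w(t)+q(t)),\qquad q(t)=P(a_0+ta_1-w(t)). \tag{4.4}$$

On $[0,1]$, $q$ is a polynomial of degree at most $k+1$. For $1\le i\le k$ its coefficient of $t^{i+1}$ is $-bPe_i$, where $e_i$ is the $i$-th coordinate vector. Since

$$\sum_{i=1}^k\|Pe_i\|^2\ge k-\dim V\ge1,$$

one of these coefficients has norm at least $b/\sqrt k$. This is the only point at which the dimension of $A$ is used.

**Lemma 1** Let $I\subset[0,1]$ be a closed interval of length $\ell>0$ on which $\|q\|\le1$, and let $\rho$ be the diameter of $q(I)$. There is a constant $b_1>0$, depending only on $k$, such that

$$\max_I\|q\|^2-\min_I\|q\|^2\ \ge\ b_1\max(\ell,\rho)^{2k+2}.$$

**Proof**
Regard $q$ as a polynomial on the whole line, and let $\tilde q$ be its affine reparametrization from $I$ to $[-1,1]$. Constants $C$ depend only on $k$.

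By equivalence of norms, a vector polynomial $\sum d_iu^i$ of degree at most $k+1$ satisfies

$$\max_{|u|\le U}\Big\|\sum d_iu^i\Big\|\ge C^{-1}\max_i\|d_i\|U^i.$$

Applied to $q$, this shows that $\|q(t)\|\ge2$ for some $|t|\le C$. Hence $\|\tilde q(u)\|\ge2$ for some $|u|\le C/\ell$.

Also $\rho\le2$, and some nonconstant coefficient of $\tilde q$ has norm at least $\rho/(2k+2)$. Hence $\|\tilde q(u)\|\ge2$ for some $|u|\le C/\rho$.

Thus $Q(u)=\|\tilde q(u)\|^2-\|\tilde q(0)\|^2$ is at least $3$ somewhere in $[-U,U]$, where $U=C/\max(\ell,\rho)\ge1$. Since $Q$ has degree at most $2k+2$,

$$3\le C\,U^{2k+2}\max_{[-1,1]}|Q|.$$

The result follows. ∎

The next lemma shows that a long step must use up a large part of the total available decrease.

**Lemma 2** There are $\kappa,b_2>0$, depending only on $k$, with the following property. Suppose that an admissible search starts in $\{f\le0\}$, and that the interval between the $t$-coordinates of $x$ and $x^+$ meets a core. Then $\lambda=\|x^+-x\|$ satisfies

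$$f(x)-f(x^+)\ge\eta\,(b_2\mu\lambda^{2k+2}-4\epsilon\lambda). \tag{4.5}$$

**Proof**
The set $K$ is compact and connected, so its $t$-coordinates form a closed interval. Suppose this interval meets the stretch in length $\ell>0$. There $\|q\|^2\le8\kappa$, and Lemma 1 gives $b_1\ell^{2k+2}\le8\kappa$.

Fix $\kappa$ so small that this forces $\ell<0.1$. Since the interval meets the core, all of $K$ then lies over the stretch, and

$$\lambda\le0.2+2\sqrt{8\kappa}<1.$$

We may assume $\lambda>0$. By the boundary bumping property of compact connected sets, $K\cap B(x,\lambda/2)$ contains a compact connected set $K'$ joining $x$ to the boundary of that ball. There are two cases.

*Case 1: some $z\in K'$ has $\|z-\bar z\|\ge\lambda/8$.*

Move from $z$ towards $\bar z$ through a distance $\lambda/8$, arriving at $y$. The segment lies in $A\cap B(x,\lambda)$, and $f$ decreases along it by (4.3). As $\lambda\le\Delta$, we have $y\in K$. Moreover

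$$f(x)-f(y)\ge\mu\lambda^2/128\ge\mu\lambda^{2k+2}/128.$$

*Case 2: every $z\in K'$ has $\|z-\bar z\|<\lambda/8$.*

By the same reasoning, all the points $\bar z$ lie in $K\cap B(x,\lambda)$. They form a set of diameter at least $\lambda/4$. In particular $t$ is not constant on $A$, and this set is the curve (4.4) over an interval $I$ of some length $\ell\le\lambda$.

With $\rho$ as in Lemma 1, we have $2\ell+\rho\ge\lambda/4$, so $\max(\ell,\rho)\ge\lambda/12$. Along the curve,

$$f=-2\epsilon t+\tfrac\mu2\|q(t)\|^2\le f(x).$$

By Lemma 1, its lowest point $y$ satisfies

$$f(x)-f(y)\ge\tfrac12\mu b_1(\lambda/12)^{2k+2}-2\epsilon\lambda.$$

In both cases $\|y-x^+\|\le2\lambda$, so (2.2) yields (4.5). ∎

**Theorem 1** Let $n>k\ge1$ and $0<\eta\le1$.

(a) For $\epsilon\le\kappa/2$ and $\mu\ge1$, any sequence of admissible searches on (4.1) that reaches $\|\Pi g\|\le\epsilon$ has at least $C^{-1}\mu^a\epsilon^{-1-a}$ members. Here $C$ depends only on $k$ and $\eta$.

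(b) For each $p\ge2$ and all sufficiently small $\epsilon$, some $C^\infty$ function satisfying Assumption 1 requires at least $C^{-1}\epsilon^{-1-a}$ admissible searches to reach $\|g\|\le\epsilon$. Here $C$ depends only on $n,k,p$ and $\eta$.

**Proof**
By (4.2), the iterates must pass from $t=0$ to $t>\kappa/\epsilon$. There are at least $\kappa/(4\epsilon)$ cores, each of length $1/5$. The steps that meet a core therefore have total length at least $\kappa/(20\epsilon)$.

Define $\lambda_0$ by

$$b_2\mu\lambda_0^{2k+1}=(4+160/\eta)\,\epsilon.$$

By (4.5), any of these steps with $\lambda\ge\lambda_0$ reduces $f$ by at least $160\epsilon\lambda$. The total reduction is at most $4\kappa$, so such steps have total length at most $\kappa/(40\epsilon)$.

The steps shorter than $\lambda_0$ must supply the remaining length. There are thus at least $\kappa/(40\epsilon\lambda_0)$ of them, which proves (a).

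For (b), take $\mu=1$ and replace $\|c\|^2$ in (4.1) by $\chi(\|c\|^2)$. Here $\chi$ is smooth and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. This alters neither the set $\{f\le0\}$ nor the function near it.

The derivatives of orders $2$ and $p+1$ are now globally bounded by some $M_0\ge1$ independent of $\epsilon$. Carry out the construction with $M_0\epsilon$ in place of $\epsilon$, and divide the function by $M_0$. Both (2.2) and the stopping test are unchanged when $f$ and $\epsilon$ are scaled together, so (b) follows from (a). ∎

## 5 Convergence issues

The valley in (4.1) is regular, whereas a general function may have singular points at which no descent arc exists. We shall show that such points occupy only a few short ranges of function values. Algorithm A passes each range by working on a smaller scale. This is in the spirit of the quantitative Sard theorem of Yomdin (1983).

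We need the algebraic lemma of Yomdin (1987) and Gromov (1987). For complete proofs, including uniformity in families, see Pila & Wilkie (2006) and Binyamini & Novikov (2021).

**Lemma 3 (Yomdin–Gromov)** Given a semialgebraic family of subsets of $[-1,1]^d$ and an integer $s\ge1$, there is an $H_0$ with the following property. Each member $X$ is the union of the images of at most $H_0$ maps $(0,1)^j\to X$, $0\le j\le d$, of class $C^s$, whose components have all partial derivatives of orders $1,\dots,s$ bounded by $1$.

Divide each cube into cubes of side $d^{-2}$ and restrict the maps to line segments. This expresses $X$ as the union of a bounded number of *pieces*. Any two points of one piece are joined by a $C^s$ curve $[0,1]\to X$ whose derivatives of orders $1,\dots,s$ have Euclidean norm at most $1$.

**Lemma 4** In the notation of section 3.2, let $r\ge\epsilon$ and $B(z,2r)\subset B$. Let $E$ be the set of $y\in Z$ at which $\|\nabla T(y)\|\le\sigma$ and no descent arc exists. Then $E$ is the union of at most $H$ sets, on each of which $T$ varies by at most $2\nu\delta$. The number $H$ depends only on $n,k,p$.

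**Proof**
Treat $z,r,h,\sigma,\delta,\epsilon$ and the coefficients of $T$ as parameters. The definition of $E$ involves only semialgebraic conditions, with quantifiers over $u$ and the coefficients of $\Gamma$. By the Tarski–Seidenberg theorem, the sets

$$X=\Big\{\Big(\frac{y-z}r,\ \frac{T(y)-T(z)}\delta\Big):\ y\in E\Big\}\subset[-1,1]^{n+1}$$

belong to one semialgebraic family determined by $n,k,p$. Apply Lemma 3 with $s=k+1$, and let $H$ bound the number of pieces. In particular $H$ does not depend on $\nu$.

Suppose that $y_0,y_1\in E$ correspond to points of one piece, and that $T(y_0)-T(y_1)>2\nu\delta$. They are joined by a curve $\gamma:[0,1]\to E$ with

$$\|\gamma^{(i)}\|\le r\quad(1\le i\le k+1),\qquad |(T\circ\gamma)'|\le\delta.$$

Let $t_0$ maximize $T(\gamma(t))+4r\beta t$ on $[0,1]$. If $t_0>1-h$, then

$$T(y_0)-T(y_1)\le4r\beta+\delta h=16\nu^{2k+1}\delta+\delta h\le2\nu\delta,$$

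contrary to supposition. So $t_0\le1-h$. Writing $y=\gamma(t_0)$ and using (3.4), we obtain

$$T(\gamma(t_0+hu))\le T(y)-4\sigma^2u\qquad(0\le u\le1). \tag{5.1}$$

Let $S(t)$ be the Taylor polynomial of degree $k$ of $\gamma(t_0+t)$ at $t=0$, and put

$$\Gamma(u)=S(hu)+u\,[\gamma(t_0+h)-S(h)].$$

Then $\Gamma$ has degree at most $k$, $\Gamma(0)=y$ and $\Gamma(1)=\gamma(t_0+h)\in Z$. Moreover

$$\|\Gamma(u)-\gamma(t_0+hu)\|\le\frac{rh^{k+1}(u^{k+1}+u)}{(k+1)!}\le\sigma u.$$

It follows that $\|\Gamma(u)-y\|\le2rhu$ and $\Gamma(u)\in B(z,2r)$. Since $\|\nabla T\|\le\sigma$ on $\gamma$, (3.3) and (5.1) give

$$T(\Gamma(u))\le T(y)-4\sigma^2u+\sigma^2u+\sigma^2u^2\le T(y)-2\sigma^2u.$$

Thus $\Gamma$ is a descent arc at $y$, which contradicts $y\in E$. ∎

We now fix $\nu\in(0,1/6]$ so that

$$H(3\nu)^a\le1/2. \tag{5.2}$$

**Lemma 5** In each call of Descend, $B(z,2r)\subset B$ and every pass through the loop starts at a point of $Z$. Every search made directly by the call is admissible with $\eta=1$, and has one of two outcomes:

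- the new point lies outside $B$, and $f$ falls by at least $\epsilon R/2$;
- the new point lies in $B$ and satisfies $x^+\preceq z$, and $T$ falls by at least $\sigma^2/8$.

**Proof**
We use induction over the passes of all calls. Each nested call starts in the set $Z$ of its parent, and the radii shrink by a factor $3\nu\le1/2$. Hence $\|z-z_0\|+r\le R/3$, which gives $B(z,2r)\subset B$.

A trial path stays within $R/6$ of its starting point. It therefore lies in $B(z_0,R/2)$, where (3.3) applies.

Consider first a gradient search. The algorithm has not stopped, so $\|\nabla T(x)\|>\epsilon-\beta>\epsilon/2$. At distance $t\le\sigma/4$ along the trial segment, $T$ has fallen by at least

$$\|\nabla T(x)\|\,t-t^2\ \ge\ \tfrac34\|\nabla T(x)\|\,t\ \ge\ \tfrac\epsilon4t\ \ge\ \beta t.$$

So $f\le f(x)$ on the segment and $\hat x\preceq x\preceq z$. Also $T(\hat x)\le T(x)-\sigma^2/8$.

Along a descent arc, (3.3)–(3.5) give

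$$f(\Gamma(u))-f(x)\le-2\sigma^2u+2\beta rhu=0.$$

Here $\hat x\preceq z$ and $T(\hat x)\le T(x)-2\sigma^2$ by definition.

In both cases section 3.1 applies, so the search is admissible. If $x^+\notin B$, then $\|x^+-\hat x\|\ge R/2$, and (3.2) gives the first outcome. If $x^+\in B$, then (3.2) and (3.3) give $x^+\preceq\hat x$, and hence the second.

Finally, a nested call started at $x$ returns a point $y\preceq x\preceq z$. So any further pass again starts in $Z$. ∎

**Theorem 2** Under Assumption 1, Algorithm A reaches $\|g\|\le\epsilon$ after at most

$$C\,\epsilon^{-1-a-(1-a)/p}$$

admissible searches, for all $\epsilon\le\epsilon_0$. The positive constants $C$ and $\epsilon_0$ depend only on $n,k,p$.

**Proof**
Let $N(r)$ be the largest number of searches in a call of Descend$(r)$, including its nested calls.

If $r<\epsilon$, then $\sigma=\epsilon/2$ and the gradient branch is always taken. Since $\delta<\epsilon^2/4$, Lemma 5 gives $N(r)\le8$.

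If $r\ge\epsilon$, the number of direct searches is at most

$$8\delta/\sigma^2+1=2\nu^{-(2k+2)}(r/\epsilon)^a+1.$$

A nested call starts only at a point of $E$, and if it returns it has reduced $T$ by at least $3\nu\delta$. Since $T$ does not increase while the phase continues, each of the sets in Lemma 4 gives rise to at most one such call. Therefore

$$N(r)\le3\nu^{-(2k+2)}(r/\epsilon)^a+H\,N(3\nu r).$$

By (5.2) and induction on the depth of recursion,

$$N(r)\le C_1(r/\epsilon)^a\quad(r\ge3\nu\epsilon),\qquad C_1=\max\{8(3\nu)^{-a},\ 6\nu^{-(2k+2)}\}.$$

A phase thus contains at most $C_1(R/\epsilon)^a$ searches.

A phase that ends by leaving $B$ reduces $f$ by at least $\epsilon R/2$. Any other completed phase ends at a point $y\in B$ with $y\preceq z_0$ and

$$D:=T(z_0)-T(y)\ge\epsilon R/24.$$

Then $\|y-z_0\|\le4D/\epsilon$, and (3.3) gives

$$f(z_0)-f(y)\ge D(1-4\beta/\epsilon)\ge\epsilon R/48.$$

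There are consequently at most $1+48/(\epsilon R)$ phases. The total number of searches is $O(\epsilon^{-1-a}R^{-(1-a)})$, and $R$ is a constant multiple of $\epsilon^{1/p}$. ∎

Theorems 1(b) and 2 establish (1.1). For penalty functions we can use exact searches, and there is no loss in the exponent.

**Theorem 3** Let Assumption 2 hold and let $0<\epsilon\le1$. Algorithm B reaches $\|\Pi g\|\le\epsilon$ after at most

$$C(\epsilon^{-2}+\mu^a\epsilon^{-1-a})$$

exact searches. If $k>m$, then $C\epsilon^{-2}$ searches suffice. The constant $C$ depends only on $k$ and $M$.

**Proof**
Suppose $\|\Pi g\|>\epsilon$ at $x$. Below, $C$ and $t_1>0$ depend only on $k$ and $M$. Note that $\|c(x)\|\le\sqrt2$.

The projector $\Pi$ has bounded derivatives up to order $k$ near $x$. Hence the curve $\gamma$ in Algorithm B exists on $[0,t_1]$, with bounded derivatives up to order $k+1$. It satisfies $\gamma'(0)=v$ and $c(\gamma(t))=c(x)$. We take the three branches in turn.

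*Case 1: $k>m$.*

The search space contains the rows of $J(x)$, so restricting $c$ to it preserves the lower bound on $JJ^T$ at $x$. The construction of $\gamma$ can therefore be carried out inside this space, after reducing $t_1$. Along the resulting curve,

$$f-f(x)\le-\epsilon t+Ct^2.$$

The exact search thus gains at least $\epsilon^2/C$.

*Case 2: the search is along $d$.*

We have $\|d\|\le M\|c\|$, and $\|c(x+td)\|\le(1-t/2)\|c\|$ for $t\le t_1$. Using the two tests in the algorithm,

$$f(x+td)-f(x)\le M^2t\|c\|-\tfrac14\mu t\|c\|^2\le-\tfrac18\,t\,\epsilon h_0.$$

The search gains at least $t_1\epsilon h_0/8$.

*Case 3: the remaining branch.*

The search space contains the Taylor polynomial $S$ of $\gamma$ of degree $k$. Since $\|c(S(t))-c(x)\|\le Ct^{k+1}$,

$$f(S(t))-f(x)\le-\epsilon t+Ct\,\big(t+\mu\|c\|t^k+\mu t^{2k+1}\big).$$

For $t\le h_0$, the first and third terms in the bracket are at most $\theta\epsilon$. One of the two tests has failed, so the middle term is at most

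$$\max\Big\{8M^2h_0,\ \sqrt{\epsilon\mu h_0^{2k+1}}\Big\}\le C\theta\epsilon.$$

For small $\theta$ we therefore have $f(S(t))\le f(x)-\epsilon t/2$ on $[0,h_0]$. This arc lies in $K$, and the search gains at least $\epsilon h_0/2$.

The total decrease is at most $1$, so the stated bounds follow. ∎

## 6 Discussion and Conclusions

For admissible searches in a fixed dimension $n>k$, the best complexity exponent tends to $(2k+2)/(2k+1)$ as the smoothness increases. Hence no choice of planes can improve the exponent $2$ beyond $6/5$ when $n\ge3$.

The second dimension does have a provable value. Under Assumption 1 with $p\ge7$, the upper exponent $6/5+4/(5p)$ for planes is below the lower exponent $4/3$ for lines. More generally, dimension $k+1$ is strictly better than dimension $k<n$ once $p>(k+1)(2k+1)$.

The limiting exponent equals that of a regularization method of order $2k+1$. Regularization methods of higher order, whose steps need not be admissible, therefore need fewer iterations on the functions of Theorem 1(b) than any method of admissible $k$-dimensional searches, once $\epsilon$ is small.

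For penalty functions with $m\ge k$ constraints, Theorem 1(a) with $n=m+1$ matches Theorem 3 up to a constant whenever $\epsilon$ is small and $\mu\ge\epsilon^{-2k}$. At fixed small $\epsilon$, the worst-case counts under the best choice of subspaces have the following orders.

| Constraints | Line searches | Plane searches |
|---|---|---|
| $m=1$ | $\mu^{1/3}$ | bounded |
| $m\ge2$ | $\mu^{1/3}$ | $\mu^{1/5}$ |

Section 2.3 shows that the Newton–gradient plane need not deliver these gains.

The results have several limitations. They count searches rather than function evaluations. The lower bound does not cover steps that jump over ridges or violate (2.2), as steps accepted only by an Armijo test or a model ratio test may do. Algorithm A is a theoretical construction, and we make no claim for its practical efficiency. Its analysis uses the tolerance in (2.2), and we have not proved Theorem 2 for exact searches. We also leave open the exact exponent for finite $p$, which (1.1) locates in an interval of length less than $1/p$.
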